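# Neural Network Identifiability under Prescribed Affine Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a relation $\sum_s\alpha_s\rho(\beta_st+\gamma_s)=\zeta$. Is it obeyed by a nonlinearity $\rho$ for which networks of every architecture are determined by their maps, up to affine symmetries? Vlačić and Bölcskei proved identifiability in this sense for tanh-type nonlinearities, whose symmetries involve a single value of $|\beta_s|$, and left general symmetries as an open problem. We extend the conclusion of their theorem to nonlinearities whose symmetries involve arbitrary real dilations and shifts. Every relation with $\zeta=0$ that has a smooth non-polynomial solution has an entire solution for which networks are identifiable. For nonsingular symmetries, which include all those with positive $\beta_s$, there is exactly one obstruction among smooth nonlinearities: the symmetry may force a single-layer network to realize the identity map. Two large classes of symmetries are treated with no smoothness assumption. Finally, we give a six-term symmetry that some nonlinearities possess, but no identifiable one does, so the unrestricted question has a negative answer.

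## I. Introduction

### A. Background and previous work

Different feed-forward networks can realize the same function, and the identifiability problem asks how such networks are related. For single-layer networks it was solved by Sussmann [3] for tanh, and by Albertini, Sontag, and Maillot [4] under an independence assumption. Fefferman [5] treated deep, fully connected tanh networks with generic parameters.

Vlačić and Bölcskei removed the connectivity and genericity assumptions, first for a family of nonlinearities without symmetries [2], and then for the classes $\Sigma_{a,b}$ of series of equally spaced translates of a rescaled tanh [1]. Their main theorem [1, Thm. 5] says that, for $\sigma\in\Sigma_{a,b}$, regular networks with the same map differ only by modifications coming from the affine symmetries of $\sigma$.

Later work covers generic analytic nonlinearities on bounded parameter sets [6] and generic polynomial nonlinearities [7], [8]. For the ReLU, affine symmetries do not suffice, and identifiability has been studied by other means [9], [10]. None of these results allows a symmetry of the nonlinearity to be prescribed.

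### B. Which symmetries are compatible with identifiability?

The framework of [1] admits symmetries such as

$$\rho(t)-\tfrac12\rho(2t)-\tfrac12\rho(2t-1)=0,\tag{1}$$

which serves as its running example. The identifiability theorem of [1] does not reach this example. The clipped ReLU satisfies (1), but is not identifiable up to affine symmetries. For $\sigma\in\Sigma_{a,b}$, all $|\beta_s|$ in a symmetry are equal, because the terms of largest $|\beta_s|$ in a constant sum already add up to a constant [1, Sec. VII-C].

The symmetries constructed in [1, Prop. 3] have $\beta_s=1$ and consecutive integers $\gamma_s$, with no control over $\zeta$. Whether general data can be realized, and realized by a nonlinearity for which networks are identifiable, is posed as an open problem in [1, Sec. III-E]. We know of no later progress on it. Equations such as (1) are familiar from wavelet theory [11], where the interest lies in integrable solutions.

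### C. Formalizing the question

Let $G$ be the group of maps $g(t)=g't+g(0)$ with real coefficients and $g'\ne0$. We call $g'$ the *slope*, $|g'|$ the *scale*, and $g(0)$ the *bias* of $g$. Write $[g]h=h\circ g$, so that $[g][\tilde g]=[\tilde g\circ g]$. Let $\mathcal R$ be the algebra of finite real sums $M=\sum_gm_g[g]$. The *support* of $M$ is $\{g:m_g\ne0\}$, and $M_\beta$ denotes the part of $M$ with slope $\beta$.

**Definition 1 (Relations and symmetries).** A *nonlinearity* is a continuous, non-affine function $\rho:\mathbb R\to\mathbb R$. An *affine relation* is a pair $(L,\zeta)$ with $\zeta\in\mathbb R$ and

$$L=\sum_s\alpha_s[\beta_st+\gamma_s]\in\mathcal R,$$

where there are at least two terms, the maps are distinct, and all $\alpha_s\neq0$. It is an *affine symmetry* of $\rho$ if $L\rho=\zeta$ and $M\rho$ is non-constant for every $M\ne0$ supported on a proper subset of the support of $L$.

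This is the definition of [1], leaving aside the trivial cases of repeated or constant maps. Throughout, *smooth* means $C^\infty$, and entire nonlinearities are real on $\mathbb R$.

**Definition 2 (Networks [1]).** A *network* is a finite directed acyclic graph with a weight $\omega_{uv}\neq0$ on each edge $(v,u)$. The parentless nodes are the inputs and realize the coordinate functions on $\mathbb R^d$. Every other node $u$ is called *hidden*, has a bias $\theta_u$, and realizes

$$\langle u\rangle=\rho(z_u),\qquad z_u=\sum_v\omega_{uv}\langle v\rangle+\theta_u.$$

Each output is an affine combination of the maps of hidden nodes.

A *parallel class* $U$ is a maximal set of hidden nodes with the same parents and proportional incoming weights. For $u\in U$ we can write $z_u=g_u\circ f_U$, where $g_u\in G$ and $f_U$ is a fixed linear combination of the maps of the parents.

The network is *irreducible* if, in every parallel class, the functions $\mathbf 1$ and $\rho\circ g_u$, $u\in U$, are linearly independent. It is *regular* if, in addition, every hidden node has a nonzero output coefficient or is an ancestor of a node that does. Regular networks are *$\rho$-isomorphic* if they are connected by a finite chain of regular networks, each obtained from the preceding one by substituting an affine symmetry of $\rho$ as specified in [1, Sec. IV-A].

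**Definition 3 (Identifiability).** A nonlinearity $\rho$ is *identifiable* if, for all input sets and output dimensions, regular networks realizing the same map are $\rho$-isomorphic.

We use this notion only through the null-net theorem [1, Thm. 1]: *$\rho$ is identifiable if and only if every regular network with a single, identically zero output has no hidden nodes.* Identifiability of layered networks then follows as well [1, Thm. 2].

## II. Identifiability with a Prescribed Symmetry

### A. Arbitrary homogeneous relations

Let $\widehat{\mathcal R}$ be the ring of formal series $\sum_gk_g[g]$ having, for each $\epsilon>0$, only finitely many terms of scale at least $\epsilon$. This is a Novikov completion of $\mathcal R$. Set

$$\mathcal I_L=\mathcal R\cap\widehat{\mathcal R}L.$$

Thus $\mathcal I_L$ consists of the operators divisible by $L$, with a quotient that may run through infinitely many small scales.

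**Theorem 1.** *For every affine relation $(L,0)$, the following are equivalent:*

1. *$L\sigma=0$ for some identifiable entire nonlinearity $\sigma$.*
2. *$L\rho=0$ for some smooth non-polynomial function $\rho$.*
3. *$1\notin\mathcal I_L$.*

### B. Nonsingular symmetries of smooth nonlinearities

We next allow any $\zeta$ and impose the minimality required of a symmetry.

**Definition 4.** The operator $L$ is *nonsingular* if $ZL\ne0$ for all nonzero $Z\in\mathcal R$, and *singular* otherwise. It is *primitive* if no nonzero element of $\mathcal I_L$ is supported on a proper subset of the support of $L$. A function $\rho$ *reproduces the identity* if $(M\rho)(t)+c=t$ on $\mathbb R$ for some $M\in\mathcal R$ and $c\in\mathbb R$.

By Lemma 1 below, $L$ is nonsingular whenever

$$\sum_{s:\ |\beta_s|\text{ maximal}}\operatorname{sgn}(\beta_s)\,\alpha_s^2\ne0.\tag{2}$$

This covers all relations with positive slopes. For any slopes and biases, it covers almost all coefficients.

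**Theorem 2.** *Let $(L,\zeta)$ be an affine relation with $L$ nonsingular. The following are equivalent:*

1. *It is an affine symmetry of an identifiable entire nonlinearity.*
2. *It is an affine symmetry of an identifiable smooth nonlinearity.*
3. *It is an affine symmetry of a smooth nonlinearity that does not reproduce the identity.*

*Every nonlinearity as in item 3 is a limit in $C^\infty(\mathbb R)$ of nonlinearities $\sigma$ as in item 1 for which $M\sigma$ is constant exactly when $M\in\mathcal I_L$. If $\zeta=0$ or $\sum_s\alpha_s\ne0$, then items 1–3 hold if and only if $L$ is primitive.*

The obstruction does occur. The nonsingular relation with $L=([2t]-2)([t+1]-1)$ and $\zeta=0$ is a symmetry of $t(t-1)+\sin2\pi t$. The first factor is invertible in $\widehat{\mathcal R}$, so $L$ is not primitive.

### C. Continuous nonlinearities and explicit families

Call $\alpha_{s_0}$ *dominant* if $|\alpha_{s_0}|>\sum_{s\ne s_0}|\alpha_s|$.

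**Theorem 3.** *Let $(L,\zeta)$ be an affine symmetry of an arbitrary nonlinearity $\rho$. Suppose that either*

- *(a) $L$ is nonsingular and all $|\beta_s|$ are equal, or*
- *(b) $L$ has a dominant coefficient.*

*Then $\rho$ is a locally uniform limit of identifiable nonlinearities with the symmetry $(L,\zeta)$. They can be taken entire in case (a) and locally Hölder continuous in case (b).*

The next conditions can be read directly from the data.

**Corollary 1.** *An affine relation is a symmetry of an identifiable nonlinearity in each of the following cases. In cases (a) and (b) the nonlinearity can be taken entire.*

- *(a) All slopes are equal.*
- *(b) We have $\zeta=0$ or $\sum_s\alpha_s\neq0$. There are at least two terms of largest scale, and they have the same slope. No two of the other terms have equal slopes and biases congruent modulo $\Lambda$, the additive group generated by the differences of the biases at the largest scale.*
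- *(c) All slopes are positive, and a term of smallest slope has a dominant coefficient.*

Case (a) extends the existence statement of [1, Prop. 3] to arbitrary real shifts and prescribed $\zeta$. The congruence condition in (b) holds for almost all biases. Case (b) also contains every refinement equation $\rho(t)=\sum_kc_k\rho(\beta t-\gamma_k)$ with $|\beta|>1$ and at least two terms on the right, including (1). By (c), any finite set of two or more increasing affine maps supports a symmetry of an identifiable nonlinearity.

### D. A symmetry that excludes identifiability

**Theorem 4.** *The relation*

$$\begin{aligned}(\sqrt2-1)\big(\rho(t)+\rho(-t)\big)&-\sqrt2\big(\rho(t+1)+\rho(-t-1)\big)\\&+\rho(t+\sqrt2)+\rho(-t-\sqrt2)=2-\sqrt2\end{aligned}\tag{3}$$

*is an affine symmetry of $\tanh t+t^2/2$. No nonlinearity satisfying (3) is identifiable.*

These results have two limitations. We do not classify singular symmetries, or symmetries of non-smooth nonlinearities outside Theorem 3. Also, our nonlinearities are random series, so the method does not decide identifiability for an individual function, as [1] does for the members of $\Sigma_{a,b}$.

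### E. Organization of the rest of the paper

Section III shows that a random nonlinearity is identifiable if it is drawn from a space with a single-layer property that we call orbit separation. Sections IV and V establish this property for spaces of entire and of Hölder solutions of $Lh=0$. Section VI derives the results above. Four auxiliary lemmas are proved in the Appendix.

## III. An Almost Sure Null-Net Theorem

We treat two settings together.

- **Hölder setting.** Here $\mathbb K=\mathbb R$, all functions are real and locally $\kappa$-Hölder for a fixed $\kappa\in(0,1]$, and *thin* means countable.
- **Entire setting.** Here $\mathbb K=\mathbb C$, all functions are entire and real on $\mathbb R$, $\kappa=1$, and *thin* means contained in $\mathbb R$.

For a real vector space $X$ of such functions, let $\mathcal J(X)$ be the left ideal of all $M\in\mathcal R$ that vanish on $X$.

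**Definition 5 (Orbit separation).** The space $X$ *separates orbits* if, for every finite $T\subset G$, there are a countable subgroup $H\supset T$ of $G$ and a thin set $E$ with the following property. Let $x_1,\dots,x_k\in\mathbb K\setminus E$ lie in distinct $H$-orbits, and let $M_1,\dots,M_k$ be supported in $T$, with coefficients in $\mathbb K$. If

$$\sum_i(M_ih)(x_i)=0\qquad\text{for all }h\in X,$$

then every $M_i$ vanishes on $X$.

Choose $h_1,h_2,\ldots\in X$ whose span is dense in $X$ for locally uniform convergence on $\mathbb R$. Scale $h_n$ to have norm at most $2^{-n}$ in $C^{0,\kappa}[-n,n]$ or, in the entire setting, in the supremum norm on $|z|\le n$. Let $\xi_n$ be independent standard normal variables. Then $\sum_n\xi_nh_n$ converges almost surely to a function of the given regularity.

**Theorem 5.** *Suppose that $X\ne\{0\}$ separates orbits. Let $\sigma_0$ be a function of the given regularity such that $M\sigma_0$ is constant for all $M\in\mathcal J:=\mathcal J(X)$. Fix $\varepsilon>0$ and put $\sigma=\sigma_0+\varepsilon\sum_n\xi_nh_n$. Then, almost surely:*

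1. *$M\sigma=M\sigma_0$ for all $M\in\mathcal J$, and $M\sigma$ is non-constant for all $M\in\mathcal R\setminus\mathcal J$.*
2. *In every network that is irreducible for $\sigma$, the function $\mathbf 1$ and the maps of all nodes are linearly independent on every nonempty open set.*
3. *$\sigma$ is an identifiable nonlinearity.*

The exceptional event does not depend on the network. The proof plays a large number of sample points against a fixed number of parameters, as in the embedding theorems of [12] and the dimension count of [7]. Because $\sigma$ is composed with itself and need not be differentiable, we carry out this count by successive Gaussian conditioning, in the spirit of [13].

*Proof.* Absorb $\varepsilon$ into the $h_n$. Call a network *$\mathcal J$-irreducible* if, in every parallel class, the operators $[g_u]$ are linearly independent modulo $\mathcal J$. Since $\mathcal J$ is a left ideal, this does not depend on the normalization of $f_U$. Call a realization of $\sigma$ *bad* if the independence in item 2 fails for some $\mathcal J$-irreducible network.

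*Step 1: A realization that is not bad satisfies items 1–3.* Clearly $M\sigma=M\sigma_0$ is constant for $M\in\mathcal J$. Hence irreducible networks are $\mathcal J$-irreducible, which gives item 2.

Any $M\notin\mathcal J$ is congruent modulo $\mathcal J$ to a nontrivial combination of operators $[g]$ that are independent modulo $\mathcal J$. The corresponding single-layer network shows that $M\sigma$ is non-constant.

As $1\notin\mathcal J$, the network with one hidden node shows that $\mathbf 1,t,\sigma$ are independent, so $\sigma$ is a nonlinearity. By item 2, a regular network with zero output has only zero output coefficients, and therefore no hidden nodes. This gives item 3.

*Step 2: A bad realization has independent samples.* Let $\sigma$ be bad, and choose a witnessing network with the least number $m$ of hidden nodes. Then $m\ge1$. Order the hidden nodes so that parents precede children, and let $w$ be the last. By minimality, $\mathbf 1$ and the maps of the nodes other than $w$ are independent on every nonempty open set. The dependence can thus be written as

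$$F:=\langle w\rangle+\sum_{v\ne w}c_v\langle v\rangle+c_0=0\quad\text{on a nonempty open set }\Omega\subset\mathbb R^d.$$

Every $f_U$ is a combination of maps of nodes other than $w$. Consequently, $f_U$ is not constant on any nonempty open set. Likewise, $f_U=g\circ f_{U'}$ cannot hold on such a set if $U\ne U'$ and $g\in G$.

Let $H,E$ belong to $T=\{g_u:u\text{ hidden}\}$, and let $N$ be any positive integer. Consider tuples $(\mathbf t_1,\dots,\mathbf t_N)$ in $\Omega^N$ in the Hölder setting, and in $(\mathbb C^d)^N$ in the entire setting. For $(U,i)\ne(U',j)$ and $g\in H$, the condition $f_U(\mathbf t_i)=g(f_{U'}(\mathbf t_j))$ defines a closed set with empty interior. The condition $f_U(\mathbf t_i)\in E$ defines a meagre set; in the entire setting this follows from the open mapping theorem.

By Baire's theorem, there is a tuple for which all points $f_U(\mathbf t_i)$ avoid $E$ and lie in distinct $H$-orbits. At this tuple the $mN$ functionals

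$$h\longmapsto h(z_u(\mathbf t_i))$$

are linearly independent on $X$. Indeed, a relation with coefficients $a_{u,i}$ implies, by orbit separation, that each $\sum_{u\in U}a_{u,i}[g_u]$ vanishes on $X$. Its real and imaginary parts then lie in $\mathcal J$, so all $a_{u,i}$ are zero.

Hence some $mN$ functions in $X$ have a nonzero evaluation determinant at the points $z_u(\mathbf t_i)$. This determinant is continuous in the tuple, and entire in the entire setting. It is therefore nonzero at some *rational* tuple in $\Omega^N$. For that tuple, density of the span of the $h_n$ gives an $n$ such that, with $e(x)=(h_1(x),\dots,h_n(x))$,

$$F(\mathbf t_i)=0\text{ for all }i,\quad\text{and the }mN\text{ vectors }e(z_u(\mathbf t_i))\text{ are linearly independent.}\tag{4}$$

*Step 3: The event (4) is negligible.* Let $\vartheta\in\mathbb R^p$ collect the weights, the biases, and the coefficients of $F$. Fix the ordered graph, an $N>p\kappa^{-m}$, a rational tuple, an integer $n$, and an integer $B\ge1$. There are countably many such choices. It thus suffices to show that the following event $\mathcal B$ lies in a null set: for some $\vartheta\in[-B,B]^p$, statement (4) holds, and the matrix with columns $e(z_u(\mathbf t_i))$ has least singular value greater than $1/B$.

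First fix $\vartheta$ and $\delta>0$. Evaluate the network at $\mathbf t_1$, then at $\mathbf t_2$, and so on, one node at a time. Let $\mathcal A(\vartheta,\delta)$ be the event that $|F(\mathbf t_i)|\le\delta$ for all $i$, and that each vector $e(z_u(\mathbf t_i))$ has distance at least $1/B$ from the span of the earlier ones.

Condition on $\xi_{n+1},\xi_{n+2},\dots$, and write $\xi=(\xi_1,\dots,\xi_n)$. Each evaluation reveals $\xi\cdot e(x)$ at a point $x$ determined by the earlier values. By induction, given those values, $\xi$ is standard Gaussian on the affine subspace they define. The next value is therefore conditionally normal. Its standard deviation is the distance from $e(x)$ to the span of the earlier vectors.

When $w$ is evaluated at $\mathbf t_i$, the number $F(\mathbf t_i)$ is the new value plus a known quantity. If the standard deviation is at least $1/B$, the conditional probability of $|F(\mathbf t_i)|\le\delta$ is at most $B\delta$. It follows that

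$$\mathbb P(\mathcal A(\vartheta,\delta))\le(B\delta)^N.$$

Choose $\kappa'$ with $p/N<\kappa'<\kappa^m$. Let $\mathcal A_k$ be the union of the events $\mathcal A(\vartheta,k^{-\kappa'})$ over $\vartheta\in k^{-1}\mathbb Z^p\cap[-B,B]^p$. Then

$$\mathbb P(\mathcal A_k)\le(2Bk+1)^pB^Nk^{-\kappa'N}\longrightarrow0.$$

For each realization, $z_u(\mathbf t_i)$ and $F(\mathbf t_i)$ are locally $\kappa^m$-Hölder in $\vartheta$, by induction over the nodes. Rounding $\vartheta$ to the grid therefore shows that, on $\mathcal B$, the event $\mathcal A_k$ occurs for all large $k$. By Fatou's lemma, this has probability zero. ∎

## IV. Orbit Separation for Entire Solutions

Throughout this section $L$ is nonsingular. Let $X$ be the space of entire functions, real on $\mathbb R$, that are annihilated by $\mathcal I_L$.

**Proposition 1.**

1. *The space $X$ separates orbits, and $\mathcal J(X)=\mathcal I_L$.*
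2. *Let $\rho$ be smooth with $L\rho$ constant. Then $M\rho$ is a polynomial for every $M\in\mathcal I_L$. Moreover, $\rho$ is a limit in $C^\infty(\mathbb R)$ of entire functions $\sigma_0$, real on $\mathbb R$, with $M\sigma_0=M\rho$ for all $M\in\mathcal I_L$.*

### A. A normal form and two estimates

A subscript $\mathbb C$ indicates complex coefficients. The three lemmas of this subsection are proved in the Appendix.

**Lemma 1.** *An operator satisfying (2) is nonsingular. For every singular $S\in\mathcal R$ there is a nonzero $Z\in\mathcal R$ with $SZ=0$. For nonsingular $L$ there is a $C\in\mathcal R$ such that*

$$A:=LC=P+Q,\qquad P=\sum_{j=0}^{j_*}p_j[t+a_j],\tag{5}$$

*where $0=a_0<\dots<a_{j_*}$, all $p_j\ne0$, and all slopes of $Q$ lie in $(0,b]$ for some $b\in(0,1)$. Moreover, $KC\ne0$ for every nonzero $K\in\widehat{\mathcal R}_{\mathbb C}$.*

Fix (5), let $\gamma$ bound the moduli of the biases of $A$, and put $p(\lambda)=\sum_jp_je^{a_j\lambda}$.

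For a functional $\mu$, write $\mu M$ for $h\mapsto\mu(Mh)$, and let $\hat\mu(\lambda)=\mu(e^{\lambda\,\cdot})$. On the Fréchet space $\mathcal O$ of all entire functions, define a right action of $\mathcal R_{\mathbb C}$ by

$$(\phi\cdot[g])(\lambda)=e^{\lambda g(0)}\phi(g'\lambda).$$

Then $\delta_x[g]=\delta_{g(x)}$, $\widehat{\mu M}=\hat\mu\cdot M$, and $\phi\cdot P=p\phi$.

**Lemma 2.** *The subspace $\mathcal O\cdot L$ is closed in $\mathcal O$. If $\phi\in\mathcal O$, $y\ge0$, and*

$$|(\phi\cdot A)(\lambda)|\le c\,(1+|\lambda|)^Ne^{a|\operatorname{Re}\lambda|+y|\operatorname{Im}\lambda|},$$

*then $\phi$ obeys a bound of the same form, with the same $y$ and possibly larger $c,N,a$.*

For $K=\sum_gk_g[g]$, put $\|K\|_q=\sum_g|k_g||g'|^q$.

**Lemma 3.** *If $K\in\widehat{\mathcal R}$ and $KL\in\mathcal R$, then the biases of $K$ are bounded, and $\|K\|_q<\infty$ for all large $q$.*

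We also use three classical theorems.

- *Paley–Wiener–Schwartz* [18, Thm. 7.3.1]. The transforms $\hat\nu$ of compactly supported distributions on $\mathbb R$ are exactly the entire functions bounded by some $c(1+|\lambda|)^Ne^{a|\operatorname{Re}\lambda|}$.
- *Ritt* [15]. If a quotient of two finite exponential sums with constant coefficients is entire, then it is again such a sum.
- *Analytic Fredholm theorem* [16, Thm. C.8]. Let $F(q)$, $q\in\mathbb C$, be a holomorphic family of compact perturbations of the identity, invertible for some $q$. Then $F(q)^{-1}$ is meromorphic, and the coefficients of its principal parts have finite rank.

### B. Duality and finite codimension

Let $Y^\infty$ be the space of real smooth solutions of $Lh=0$, and let $Y\subset Y^\infty$ consist of those that extend to entire functions. The next argument is modelled on Malgrange's approximation theorem for convolution equations [14].

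**Lemma 4.** *Let $\mu$ be a compactly supported distribution on $\mathbb R$ or a finitely supported measure on $\mathbb C$.*

1. *If $\mu$ vanishes on $Y$, then $\hat\mu\in\mathcal O\cdot L$.*
2. *If $\mu$ is a distribution on $\mathbb R$ and $\hat\mu\in\mathcal O\cdot L$, then $\mu$ vanishes on $Y^\infty$.*

*In particular, $Y$ is dense in $Y^\infty$.*

*Proof.* Suppose $\hat\mu\notin\mathcal O\cdot L$. By Lemma 2 and the Hahn–Banach theorem, some compactly supported measure $\ell$ on $\mathbb C$ annihilates $\mathcal O\cdot L$ but not $\hat\mu$. The entire function $h(z)=\int e^{z\lambda}\,d\ell(\lambda)$ satisfies

$$(Lh)(z)=\ell(\hat\delta_z\cdot L)=0,\qquad\mu(h)=\ell(\hat\mu)\ne0.$$

Since $L$ is real, $h\in Y+iY$. This proves item 1.

In item 2, write $\hat\mu=\phi\cdot L$. Then $\phi\cdot A=\widehat{\mu C}$. Lemma 2 with $y=0$ shows that $\phi=\hat\nu$ for a compactly supported distribution $\nu$. Thus $\mu=\nu L$, which vanishes on $Y^\infty$. Density follows by Hahn–Banach. ∎

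The ideal $\mathcal I_L$ imposes infinitely many conditions on a solution of $Lh=0$. The following lemma shows that only finitely many are independent.

**Lemma 5.** *The restrictions to $Y^\infty$ of the functionals $\delta_tM$, with $t\in\mathbb R$ and $M\in\mathcal I_L$, span a finite-dimensional space.*

*Proof.* For $q\in\mathbb C$ and $M=\sum m_g[g]$, set $M(q)=\sum m_g|g'|^q[g]$. This operation is multiplicative and fixes $P$.

Fix $t\in\mathbb R$ and $M=KL\in\mathcal I_L$. By Lemma 3, for large $\operatorname{Re}q$ the series

$$\phi_q(\lambda)=\sum_gk_g|g'|^qe^{\lambda g(t)}$$

converges absolutely to an entire function, and

$$\phi_q\cdot L(q)=\hat\delta_t\cdot M(q).\tag{6}$$

Let $r>0$ be such that $p$ has no zero on $|\lambda|=r$, and let $\mathcal H_r$ be the Hardy space $H^2$ of the disc $|\lambda|<r$. Multiplication by $p$ is bounded below on $\mathcal H_r$, so it has a bounded left inverse $V_r$.

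As the slopes of $Q$ lie in $(0,1)$, the operator $\phi\mapsto\phi\cdot Q(q)$ is compact on $\mathcal H_r$. It is entire in $q$, and its norm tends to zero as $\operatorname{Re}q\to\infty$. The analytic Fredholm theorem therefore applies to

$$F_r(q)\phi=\phi+V_r(\phi\cdot Q(q)).$$

Acting on (6) with $C(q)$ and then applying $V_r$ gives

$$\phi_q=F_r(q)^{-1}V_r\big(\hat\delta_t\cdot M(q)C(q)\big).\tag{7}$$

This continues $\phi_q$ meromorphically to all $q\in\mathbb C$, with values in $\mathcal H_r$. By the identity theorem, the continuations for different $r$ agree and satisfy (6). Since $r$ can be arbitrarily large, the Laurent coefficients $\phi^{(j)}$ at $q=0$ are entire functions of $\lambda$.

Now fix one admissible $r$. Let $k\geq0$ be the order of the pole of $F_r(q)^{-1}$ at $0$. Let $\mathcal F$ consist of the entire functions in the sum of the ranges of the coefficients of its principal part. Then $\mathcal F$ is finite-dimensional, and neither $k$ nor $\mathcal F$ depends on $M$ or $t$. By (7), $\phi_q$ has a pole of order at most $k$, and $\phi^{(-1)},\dots,\phi^{(-k)}\in\mathcal F$.

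Write $L(q)=\sum_{j\ge0}q^jL^{(j)}$. The constant term of (6) reads

$$\widehat{\delta_tM}=\phi^{(0)}\cdot L+\sum_{j=1}^k\phi^{(-j)}\cdot L^{(j)}\ \in\ \mathcal O\cdot L+\sum_{j=1}^k\mathcal F\cdot L^{(j)}.$$

These transforms thus span a finite-dimensional space modulo $\mathcal O\cdot L$. Item 2 of Lemma 4 finishes the proof. ∎

### C. Proof of Proposition 1

The *height* of a finitely supported measure on $\mathbb C$ is the maximum of $|\operatorname{Im}z|$ on its support, or zero for the zero measure.

*Claim. Let $\eta$ have height $y>0$, and suppose that $\hat\eta=\phi\cdot A$ with $\phi\in\mathcal O$. Then the part of $\eta$ on $|\operatorname{Im}z|=y$ equals $\nu P$ for a finitely supported measure $\nu$ on the same two lines.*

*Proof of Claim.* The part of $\eta$ on $\operatorname{Im}z=-y$ has transform $e^{-iy\lambda}u(\lambda)$, where $u$ is an exponential sum with real frequencies.

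Let $\lambda$ range over a compact set and let $\tau\to+\infty$. The other atoms contribute $o(e^{y\tau})$ to $\hat\eta(\lambda+i\tau)$. By Lemma 2,

$$(\phi\cdot Q)(\lambda+i\tau)=O(\tau^Ne^{by\tau})=o(e^{y\tau}).$$

Hence the entire functions $\psi_\tau(\lambda)=e^{iy(\lambda+i\tau)}\phi(\lambda+i\tau)$ satisfy

$$p(\lambda+i\tau)\,\psi_\tau(\lambda)=u(\lambda+i\tau)+o(1).$$

Dirichlet's approximation theorem gives $\tau_k\to\infty$ such that $e^{ia\tau_k}\to1$ for every frequency $a$ of $p$ and $u$. Then $\psi_{\tau_k}\to u/p$ uniformly on every circle avoiding the zeros of $p$. By the maximum principle, $u/p$ is entire.

Ritt's theorem now expresses the part of $\eta$ on $\operatorname{Im}z=-y$ as $\nu P$, with $\nu$ finitely supported. The map $\nu\mapsto\nu P$ is injective and preserves horizontal lines, so $\nu$ lies on that line. Letting $\tau\to-\infty$ handles the other line. This proves the claim.

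*Item 1.* Given $T$, take $E=\mathbb R$, and let $H$ be generated by $T$ and the supports of $L$ and $C$. Let $x_i,M_i$ be as in Definition 5, with $\sum_i\delta_{x_i}M_i$ vanishing on $X$.

By Lemma 5, $X$ is the common kernel in $Y$ of finitely many functionals $\delta_tM$ with $t$ real. There is therefore a finitely supported measure $\mu_0$ on $\mathbb R$ such that

$$\mu=\mu_0+\sum_i\delta_{x_i}M_i$$

vanishes on $Y$. By Lemma 4, $\eta=\mu C$ satisfies $\hat\eta\in\mathcal O\cdot A$.

As long as $\eta$ has positive height, apply the claim and replace $\eta$ by $\eta-\nu A$. This preserves the condition $\hat\eta\in\mathcal O\cdot A$ and strictly lowers the height. Each positive height that occurs is the height of an initial atom times a product of slopes of $Q$. So either the process stops, or the heights tend to zero.

The injective map $\nu\mapsto\nu P$ also preserves $H$-orbits. Every $\nu$ in this process is thus supported on $\bigcup_iHx_i$. Since $x_i$ is not real, $g\mapsto g(x_i)$ is injective, and $|\operatorname{Im}g(x_i)|=|g'||\operatorname{Im}x_i|$.

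Collecting the measures $\nu$ orbit by orbit therefore defines series $K_i\in\widehat{\mathcal R}_{\mathbb C}$ with

$$M_iC=K_iA=K_iLC.$$

By Lemma 1, $M_i=K_iL$. The real and imaginary parts of $M_i$ belong to $\mathcal I_L$, and so vanish on $X$. This proves orbit separation. The case of a single point gives $\mathcal J(X)\subset\mathcal I_L$, and the reverse inclusion holds by definition.

*Item 2.* The operator $1-[t/2]$ is invertible in $\widehat{\mathcal R}$ and annihilates constants. Replacing $L$ by $(1-[t/2])L$ preserves nonsingularity and $\mathcal I_L$. We may thus assume $\rho\in Y^\infty$.

Let $M=KL\in\mathcal I_L$. For a large integer $q$, Lemma 3 justifies the rearrangement

$$(M\rho)^{(q)}(t)=\sum_gk_g(g')^q(L\rho)^{(q)}(g(t))=0,$$

since all points at which $\rho^{(q)}$ is evaluated lie in a bounded set. Hence $M\rho$ is a polynomial.

By Lemma 5, there is a continuous linear surjection $\pi:Y^\infty\to\mathbb R^k$ whose kernel consists of the functions annihilated by $\mathcal I_L$. As $Y$ is dense, $\pi(Y)=\mathbb R^k$. Choose a linear right inverse $\iota:\mathbb R^k\to Y$ of $\pi$, and functions $h_n\in Y$ converging to $\rho$. The functions $h_n+\iota\pi(\rho-h_n)$ are the required approximants. ∎

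## V. Orbit Separation for Hölder Solutions

Suppose that $L$ has a dominant coefficient $\alpha_0$, attached to the map $g_0$. Then $L=\alpha_0[g_0](1-B)$ with $B\in\mathcal R$ and $\|B\|_0<1$. Fix $\kappa\in(0,1]$ with $\|B\|_\kappa<1$. In the algebra of absolutely summable series, $L$ has the inverse

$$L^{-1}=\alpha_0^{-1}\sum_{n\ge0}B^n[g_0]^{-1},\tag{8}$$

and $\|L^{-1}\|_\kappa<\infty$. In particular, $L$ is nonsingular, and $L^{-1}$ maps test functions to bounded $\kappa$-Hölder functions.

Call a subset of $G$ *bounded* if its slopes and biases are bounded.

**Proposition 2.** *The space $X$ of locally $\kappa$-Hölder solutions of $Lh=0$ separates orbits. It is dense, for locally uniform convergence, among the continuous solutions. For $M\in\mathcal J(X)$, the series $ML^{-1}$ has bounded support.*

The proof compares (8) with a second way of inverting $L$, constructed in the Appendix.

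**Lemma 6.** *Let $L$ be nonsingular and $r>0$. There is an $r'>0$ such that every smooth $\varphi$ vanishing on $[-r',r']$ equals $Lu$ for a smooth $u$ vanishing on $[-r,r]$.*

*Proof of Proposition 2.* Let $\mu$ be a finite signed measure on $[-r,r]$ that annihilates $X$. We first show that the finite measure $\nu=\mu L^{-1}$ has compact support. Let $\varphi$ be a test function vanishing on $[-r',r']$, and take $u$ from Lemma 6. Then $L^{-1}\varphi-u\in X$, so

$$\nu(\varphi)=\mu(L^{-1}\varphi)=\mu(u)=0.$$

Thus $\nu$ is supported in $[-r',r']$. It follows that $\mu=\nu L$ annihilates all continuous solutions, and density follows by Hahn–Banach.

Given a finite $T\subset G$, let $H$ be generated by $T$ and the support of $L$. For $S\subset H$, let $Z_S$ be the space of operators $M$ supported in $T$ such that $ML^{-1}$ has no terms in $S$. Let $\Sigma(Z_S)$ be the union of the supports of these series $ML^{-1}$.

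By finite dimensionality, each $Z_S$ equals $Z_{S'}$ for a finite $S'$. Hence only countably many such spaces occur. If $\Sigma(Z_S)$ is unbounded, there is at most one $x\in\mathbb R$ for which $\{g(x):g\in\Sigma(Z_S)\}$ is bounded, since bounds at two points control slope and bias. Let $E$ consist of all these points and of the fixed points of the non-identity elements of $H$. Then $E$ is countable.

Let $x_i,M_i$ be as in Definition 5, with $\mu=\sum_i\delta_{x_i}M_i$ annihilating $X$. By the first paragraph, $\sum_i\delta_{x_i}M_iL^{-1}$ is supported in some $[-r',r']$. The points $g(x_i)$ are distinct for distinct pairs $(g,i)$ with $g\in H$, so no cancellation occurs. Therefore

$$M_i\in Z_{S_i},\qquad S_i=\{g\in H:|g(x_i)|>r'\}.$$

Every $g\in\Sigma(Z_{S_i})$ satisfies $|g(x_i)|\le r'$. As $x_i\notin E$, the set $\Sigma(Z_{S_i})$ is bounded.

Thus $K_i=M_iL^{-1}$ has bounded support and acts on all continuous functions. It follows that $M_ih=K_i(Lh)=0$ for $h\in X$. The case of a single point proves the last assertion. ∎

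## VI. Proofs of the Main Results

### A. The obstruction and the construction

**Lemma 7.** *If $M\rho$ is a non-constant polynomial for some $M\in\mathcal R$, then $\rho$ reproduces the identity. A nonlinearity that reproduces the identity is not identifiable.*

*Proof.* Finite differences reduce the degree of the polynomial to one, which proves the first statement.

For the second, write $t=c+\sum_{j=1}^kc_j\rho(g_j(t))$ with $k$ minimal. Then all $c_j\ne0$, and $\mathbf 1,\rho\circ g_1,\dots,\rho\circ g_k$ are independent. Take first-layer nodes $u_j$ realizing $\rho\circ g_j$. Add a node $w$ with weights $g_1'c_j$ from these nodes and bias $g_1(c)$. Then $z_w=g_1$. With output $\langle w\rangle-\langle u_1\rangle$, this is a regular network with hidden nodes and zero map. ∎

**Proposition 3.** *Let $(L,\zeta)$ be an affine relation with $L$ nonsingular and primitive. Let $\rho$ be a smooth function such that $L\rho=\zeta$ and $M\rho$ is constant for all $M\in\mathcal I_L$. Then $\rho$ is a limit in $C^\infty(\mathbb R)$ of identifiable entire nonlinearities $\sigma$ with the symmetry $(L,\zeta)$, for which $M\sigma$ is constant exactly when $M\in\mathcal I_L$.*

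*Proof.* Take $X$ and an approximant $\sigma_0$ from Proposition 1. Primitivity gives $\mathcal J(X)=\mathcal I_L\ne\mathcal R$, so $X\ne\{0\}$. Apply Theorem 5 along a sequence $\varepsilon\to0$, with the same variables $\xi_n$. Almost surely all the resulting functions satisfy its conclusions, and they converge to $\sigma_0$. Each has $L\sigma=\zeta$, and primitivity gives the minimality required in Definition 1. ∎

### B. Proofs of Theorems 1–3

*Proof of Theorem 1.* Item 1 implies item 2 by Lemma 7.

Let $L$ be nonsingular. If $1\in\mathcal I_L$, all smooth solutions are polynomials by Proposition 1, so item 2 implies item 3. If $1\notin\mathcal I_L$, the space $X$ of Proposition 1 is nonzero, and Theorem 5 with $\sigma_0=0$ gives item 1.

If $L$ is singular, we show that all three items hold. Lemma 1 gives $Z\ne0$ with $LZ=0$. This excludes $KL=1$ and proves item 3. Let $X$ be the image under $Z$ of the real polynomials. A finitely supported measure that annihilates all polynomials is zero, so $X\ne\{0\}$.

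Given $T$, let $H$ be generated by $T$ and the support of $Z$. Suppose that $\sum_i\delta_{x_i}M_i$ vanishes on $X$, with $M_i$ supported in $T$ and non-real $x_i$ in distinct $H$-orbits. Then the measure $\sum_i\delta_{x_i}M_iZ$ is zero. The points $g(x_i)$ are all distinct, so every $M_iZ=0$. Thus $X$ separates orbits, and Theorem 5 with $\sigma_0=0$ gives item 1. ∎

*Proof of Theorem 2.* Item 1 trivially implies item 2, which implies item 3 by Lemma 7.

Let $\rho$ be as in item 3. For $M\in\mathcal I_L$, the function $M\rho$ is a polynomial by Proposition 1, and hence a constant by Lemma 7. Since $(L,\zeta)$ is a symmetry of $\rho$, it follows that $L$ is primitive. Proposition 3 gives item 1 and the approximation statement.

Finally, let $L$ be primitive, with $\zeta=0$ or $\sum_s\alpha_s\ne0$. Then $L\rho=\zeta$ has a constant solution, to which Proposition 3 applies. ∎

*Proof of Theorem 3.* (a) Suppose $KL\in\mathcal R$ with $K\in\widehat{\mathcal R}$. As $L$ has a single scale and is nonsingular, each scale occurring in $K$ produces a distinct scale in $KL$. Hence $K\in\mathcal R$, and

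$$\mathcal I_L=\mathcal RL.\tag{9}$$

So $\mathcal I_L$ maps every continuous solution of $L\rho=\zeta$ to constants. In particular, $L$ is primitive.

Let $\chi$ be an even mollifier and $\beta$ the common scale. Evenness gives

$$(L(\rho*\chi))(t)=\int(L\rho)(t-x/\beta)\chi(x)\,dx=\zeta.$$

Apply Proposition 3 to $\rho*\chi$, and let the support of $\chi$ shrink to $0$.

(b) Dominance implies $\sum_s\alpha_s\ne0$. Put $c=\zeta/\sum_s\alpha_s$, and take $X$ from Proposition 2. Then $\rho-c$ is a locally uniform limit of elements of $X$. Thus $M\rho$ is constant for all $M\in\mathcal J(X)$.

By minimality of the symmetry, no nonzero element of $\mathcal J(X)$ is supported on a proper subset of the support of $L$. In particular, $X\ne\{0\}$. Apply Theorem 5 with $\sigma_0=c+h$, where $h\in X$ approximates $\rho-c$, and let $\varepsilon\to0$ along a sequence. Item 1 of that theorem shows that each resulting nonlinearity has the symmetry $(L,\zeta)$. ∎

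### C. Proof of Corollary 1

In cases (a) and (b), $L$ is nonsingular by (2). We show that it is primitive. Left multiplication by a dilation affects neither the hypotheses nor primitivity, so assume that the terms of largest scale have slope $1$. Define $\Lambda$ as in (b).

Let $0\ne M=KL\in\mathcal I_L$ be supported within the support of $L$. Let $\beta$ be any slope of $K$ of largest modulus, so that $M_\beta=K_\beta L_1$. Split $K_\beta$ according to the class of the bias modulo $\Lambda$. The product of a nonzero piece with $L_1$ has two distinct extreme biases. They are congruent, and the other pieces cannot cancel them. The hypothesis therefore forces $\beta=1$.

Comparing the extreme biases of $K_1L_1$ with those of $L_1$ shows that $K_1$ is a scalar $c$. If $M-cL=(K-c)L$ were nonzero, the same argument would produce a term of slope $1$ in $K-c$, which has none. So $M=cL$, and $L$ is primitive.

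Case (b) now follows from Theorem 2. In case (a), let $k\ge0$ be least with $\sum_s\alpha_s\gamma_s^k\ne0$; it exists because the $\gamma_s$ are distinct. Then $L(t^k)$ is a nonzero constant, so a multiple of $t^k$ solves $L\rho=\zeta$. By (9), Proposition 3 applies.

In case (c), take $X$ from Proposition 2. Let $0\ne M\in\mathcal J(X)$ be supported within the support of $L$, and put $K=ML^{-1}$. By (8), the slopes of $K$ are products of the ratios $\beta_s/g_0'\ge1$. They are bounded, hence finite in number. Let $\beta\ge1$ be the largest, and let $\beta_*$ be the largest slope of $L$.

Regard coefficients as measures on the set of biases. Then $M_{\beta\beta_*}=K_\beta L_{\beta_*}$ is a convolution of two nonzero compactly supported measures, the first dilated by $\beta_*$. Titchmarsh's theorem [18, Thm. 4.3.3] states that the convex hull of the support of such a convolution is the sum of the convex hulls of the two supports.

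In particular $M_{\beta\beta_*}\ne0$, which forces $\beta=1$. Comparing convex hulls then shows that $K=K_1$ is a scalar. So $M$ is a multiple of $L$. Hence $X\ne\{0\}$, and Theorem 5 with $\sigma_0=\zeta/\sum_s\alpha_s$ gives the required nonlinearity. ∎

### D. Proof of Theorem 4

Let $\rho(t)=\tanh t+t^2/2$ and $(\gamma_0,\gamma_1,\gamma_2)=(0,1,\sqrt2)$. Then

$$\sum_j\big(a_j\rho(t+\gamma_j)+b_j\rho(-t-\gamma_j)\big)=\sum_j(a_j-b_j)\tanh(t+\gamma_j)+\tfrac12\sum_j(a_j+b_j)(t+\gamma_j)^2.$$

The three translates of tanh have disjoint sets of poles. The sum is therefore constant exactly when $a_j=b_j$ for all $j$ and $\sum a_j=\sum a_j\gamma_j=0$. The solutions $(a_j)$ are the multiples of $(\sqrt2-1,-\sqrt2,1)$, and this vector gives the constant $2-\sqrt2$. So (3) is an affine symmetry of $\rho$.

Now let $\rho$ be any nonlinearity satisfying (3). Put $\phi(t)=\rho(t)+\rho(-t)-t^2$ and $\Delta_a=[t+a]-1$. Relation (3) and the evenness of $\phi$ give

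$$\Delta_{\sqrt2}\phi=\sqrt2\,\Delta_1\phi,\qquad\Delta_{-\sqrt2}\phi=\sqrt2\,\Delta_{-1}\phi.$$

Set $D_a=\Delta_a+\Delta_{-a}=-\Delta_a\Delta_{-a}$. Adding the two equations yields $D_{\sqrt2}\phi=\sqrt2D_1\phi$. Composing them yields $D_{\sqrt2}\phi=2D_1\phi$. Hence $D_1\phi=D_{\sqrt2}\phi=0$.

The continuous function $\Delta_1\phi=\Delta_{\sqrt2}\phi/\sqrt2$ thus has periods $1$ and $\sqrt2$, so it is constant. It vanishes at $-1/2$ because $\phi$ is even. Therefore $\phi$ itself has periods $1$ and $\sqrt2$, and is constant. We conclude that $\rho(t)+\rho(-t)=t^2+c$, and Lemma 7 shows that $\rho$ is not identifiable. ∎

## Appendix: Proofs of Auxiliary Results

### A. Proof of Lemma 1

Let $\mathcal R^+\subset\mathcal R$ consist of the operators with positive slopes. We first note that

$$KA\ne0\quad\text{for }0\ne K\in\widehat{\mathcal R}_{\mathbb C}\text{ and }0\ne A\in\mathcal R^+.\tag{10}$$

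Indeed, let $\beta$ be a slope of $K$ of largest modulus and $\beta_*$ the largest slope of $A$. Then $(KA)_{\beta\beta_*}=K_\beta A_{\beta_*}$, and the term of largest bias in this product cannot cancel.

Suppose that (2) holds. After multiplying $L$ by a dilation, its part of largest scale is $u+v\varrho$, where $\varrho=[-t]$ and $u,v$ are combinations of translations. With $u^*=\varrho u\varrho$ and $v^*=\varrho v\varrho$,

$$(u+v\varrho)(u^*-v\varrho)=uu^*-vv^*\in\mathcal R^+.$$

The coefficient of the identity on the right is the nonzero sum in (2). If $ZL=0$ with $Z\ne0$, the part of $Z$ of largest scale would annihilate this element from the left, contrary to (10). So $L$ is nonsingular.

Tamari's theorem (see the appendix of [17]) states that the group algebra of an amenable group is an Ore domain if it has no zero divisors. The increasing affine maps form a solvable group. By (10), $\mathcal R^+$ therefore has a division ring $\mathcal D$ of left and right fractions.

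Conjugation by $\varrho$ extends to $\mathcal D$. Hence $\mathcal R$ embeds in the ring $\mathcal Q=\mathcal D\oplus\mathcal D\varrho$, which has dimension two over $\mathcal D$ on either side. Taking common denominators, each element of $\mathcal Q$ can be written both as $A_1^{-1}Z_1$ and as $Z_2A_2^{-1}$, with $Z_j\in\mathcal R$ and $0\ne A_j\in\mathcal R^+$.

If left or right multiplication by $S\in\mathcal R$ is injective on $\mathcal R$, it is thus injective on $\mathcal Q$. By dimension it is bijective, so $S$ is invertible in $\mathcal Q$. A singular $S$ is not invertible, and hence $SZ=0$ for some nonzero $Z\in\mathcal R$.

A nonsingular $L$ is invertible in $\mathcal Q$. Writing its inverse as $CA^{-1}$ gives $LC=A\in\mathcal R^+\setminus\{0\}$. Right multiplication of $C$ and $A$ by a suitable $[g]$ with $g'>0$ yields (5). Finally, $C$ is invertible in $\mathcal Q$ too, so $CC_1\in\mathcal R^+\setminus\{0\}$ for some $C_1\in\mathcal R$. The last assertion follows from (10). ∎

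### B. Proof of Lemma 2

There is a $c_0>0$ such that every $\lambda\in\mathbb C$ is the centre of a circle of radius at most $1$ on which $|p|\ge c_0$. To see this, write $p(\lambda+z)=\sum_j(p_je^{a_j\lambda})e^{a_jz}$. The coefficient vector has maximum norm at least $|p_0|$. Each sum $\sum_jd_je^{a_jz}$ with $\max|d_j|=1$ is bounded away from zero on some circle about $0$ of radius at most $1$. That bound persists for nearby coefficients, and compactness makes it uniform.

As $p\phi=\phi\cdot A-\phi\cdot Q$, the maximum principle gives

$$|\phi(\lambda)|\le c_0^{-1}\max_{|z-\lambda|\le1}\big(|(\phi\cdot A)(z)|+|(\phi\cdot Q)(z)|\big).\tag{11}$$

Fix $b_1\in(b,1)$ and $r_0>0$ such that $b(r+1)\le b_1r$ for $r\ge r_0$.

For the growth bound, enlarge $a$ so that $ba+\gamma\le a$, and assume $N\ge0$. Put

$$W(\lambda)=e^{a|\operatorname{Re}\lambda|+y|\operatorname{Im}\lambda|},\qquad\Phi(r)=\max_{|\lambda|\le r}|\phi(\lambda)|/W(\lambda).$$

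For $g$ in the support of $Q$ we have $|e^{\lambda g(0)}|W(g'\lambda)\le W(\lambda)$. So (11) gives a constant $c_1$ with

$$\Phi(r)\le c_1(2+r)^N+c_1\Phi(b_1r),\qquad r\ge r_0.$$

Iterating $O(\log r)$ times shows that $\Phi$ grows at most polynomially, as claimed.

For closedness, suppose that $\phi_n\cdot L$ is locally uniformly bounded and that $\phi_n$ is uniformly bounded on $|\lambda|\le r_0$. Then (11) propagates boundedness to the discs of radii $r_0b_1^{-k}$, $k\ge1$. By Montel's theorem, a subsequence of $\phi_n$ converges in $\mathcal O$.

Now let $\phi_n\cdot L\to\psi$, and write $\|\cdot\|$ for the supremum norm on $|\lambda|\le r_0$. Let $d_n$ be the distance in this norm from $\phi_n$ to $\mathcal N=\{\phi\in\mathcal O:\phi\cdot L=0\}$. Subtracting elements of $\mathcal N$, we may assume $\|\phi_n\|\le d_n+1$.

If $d_n\to\infty$ along a subsequence, a further subsequence of $\phi_n/d_n$ converges to an element of $\mathcal N$ at distance $1$ from $\mathcal N$, which is impossible. Hence $\|\phi_n\|$ is bounded. A subsequence of $\phi_n$ converges, and $\psi\in\mathcal O\cdot L$. ∎

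### C. Proofs of Lemmas 3 and 6

Factoring out the first or the last term of $P$ and expanding a geometric series gives two formal inverses of $P$. The inverse $P_+^{-1}$ is a series of translations by nonnegative amounts, and $P_-^{-1}$ is a series of translations by nonpositive amounts. Each has only finitely many terms with bias in any bounded interval.

*Proof of Lemma 3.* Put $M'=KLC\in\mathcal R$. For every slope $\beta$,

$$K_\beta P=(M'-KQ)_\beta.\tag{12}$$

Choose $\Gamma\ge\gamma/(1-b)$ bounding the moduli of the biases of $M'$. We show, by induction on decreasing scale, that the biases of $K_\beta$ and $K_\beta P$ lie in $[-\Gamma,\Gamma]$.

The terms of $(KQ)_\beta$ come from terms of $K$ of larger scale, so their biases have modulus at most $b\Gamma+\gamma\le\Gamma$. By (12), the assertion holds for $K_\beta P$. The least bias of $K_\beta P$ equals that of $K_\beta$, and its greatest bias is at least that of $K_\beta$. So the assertion holds for $K_\beta$.

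In the identity $K_\beta=(K_\beta P)P_+^{-1}$, only translations by at most $2\Gamma$ contribute to biases in $[-\Gamma,\Gamma]$. Hence $\|K_\beta\|_0\le c\|K_\beta P\|_0$, with $c$ independent of $\beta$.

Let $K^\epsilon$ be the finite part of $K$ with scales at least $\epsilon$. Summing over these scales and using (12), we obtain

$$\|K^\epsilon\|_q\le c\|M'\|_q+c\|Q\|_q\|K^\epsilon\|_q.$$

For large $q$ we have $c\|Q\|_q\le1/2$. Letting $\epsilon\to0$ gives $\|K\|_q\le2c\|M'\|_q$. ∎

*Proof of Lemma 6.* For a smooth $\varphi$ vanishing near $0$, let $\varphi_-$ and $\varphi_+$ be its parts on the negative and positive half-lines. Put

$$V\varphi=P_+^{-1}\varphi_-+P_-^{-1}\varphi_+.$$

Both sums are locally finite, and $PV\varphi=\varphi$. If $\varphi$ vanishes on $[-r',r']$, then so does $V\varphi$.

For $r'>\gamma/(1-b)$, the function $QV\varphi$ then vanishes for $|t|\le(r'-\gamma)/b$. Under iteration these radii increase to infinity. Therefore

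$$u_0=V\sum_{n\ge0}(-QV)^n\varphi$$

is well defined and smooth, vanishes on $[-r',r']$, and satisfies $(P+Q)u_0=\varphi$. The function $u=Cu_0$ solves $Lu=\varphi$. As $C$ has finite support, $u$ vanishes on $[-r,r]$ once $r'$ is large enough. ∎
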